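# Locally Constrained Decision Making with Subpolynomial Communication

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We consider $N$ agents that must solve exactly a linear program with $d$ coupling constraints and local polyhedra, each having at most $n$ variables and inequalities. Distributed column generation does this by exchanging bases of $d+N$ columns. We show that far less communication suffices. Let $P$ be of order $d+n+\log N$. For every positive integer $r\le\log_2N$ and arbitrary real data, a randomized algorithm finds an optimal solution, or detects infeasibility or unboundedness, in $P^{O(r)}$ aggregation rounds with messages of $N^{1/r}P^{O(1)}$ numbers. Its error probability is at most $1/N$. Local computation is not counted and may be exponential in a power of $P$. We also prove a matching lower bound. For interval constraints on a binary tree whose links carry one input-length integer per step, and for $\log_2N\le d\le N^{c}$ with a small constant $c$, the best worst-case time for computing the optimal value is $\exp(\Theta(\sqrt{\log N\log d}))$.**

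## I. Introduction

In many networked decision problems a large population of agents shares a few resources, while each agent obeys constraints of its own. With $d$ resources, the optimum is supported by only $d$ prices. It is therefore natural to ask whether the agents can find an exact optimum with an amount of communication that hardly depends on their number $N$.

The Two-Stage Distributed Simplex of Bürger, Notarstefano and Allgöwer [1] solves such problems in finite time. It combines basis exchange [2], [3] with Dantzig–Wolfe decomposition [4]. Every agent adds a convexity constraint to the master program, so a message contains $d+N$ columns, and no bound on the completion time is given. Without local constraints, Clarkson's method [5] needs $O(dr)$ rounds with samples of about $N^{1/r}$ columns [6]. With local constraints, the dimension $d$ in these bounds becomes $d+N$.

Other methods avoid this dependence at a price. The cost of cutting-plane and interior-point methods grows with the bit length or conditioning of the data [7], [8]. The closest data-independent result is that of Cslovjecsek et al. [9], who use Megiddo's multidimensional search [10]. They need $2^{O(d^2)}(T_{\max}\log N)^{d+1}$ parallel steps, where $T_{\max}$ is the time of a local solver. This bound is $N^{o(1)}$ only for $d=o(\sqrt{\log N})$. The recent strongly polynomial bounds for linear programming, see [11], concern centralized computation and are polynomial in $N$.

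We prove two results. First, we give a randomized algorithm that sends $N^{o(1)}$ numbers over each link of a spanning tree whenever $d$ and the size $n$ of the local problems are $N^{o(1)}$. It needs no assumption on conditioning, degeneracy or boundedness. The bound concerns communication only, and a sample of the agents discloses its local data. Second, we show that for interval constraints on a binary tree and $\log_2N\le d\le N^c$, the resulting time is optimal up to the constant in the exponent. In particular, the dependence on $N$ cannot be made polylogarithmic by any algorithm whose cost is polynomial in $d$ and independent of the data.

The algorithm builds on several known ideas: ε-nets and containers [12], [13], elimination of hypotheses [14], and random heavy-tailed scalings with one-sided guarantees [15], [16]. The new step combines them into a recursion on the number of agents. Most agents commit to a single column, a randomly scaled master program exposes wrong commitments, and the remaining agents are treated recursively. The lower bound uses a nested form of pointer chasing [17].

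We state the problem and the communication model in § II and recall prices and sampling in § III. The algorithm and the main theorem are in § IV. The lower bound is proved in § V.

## II. Problem Statement

### A. Distributed Linear Programs

We study, for $N\ge2$, the program

$$OP:\qquad \phi^*=\min_{x_i\in\mathcal X_i}\ \sum_{i=1}^N c_i^Tx_i\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=b_0\in\mathbb R^d .$$

Each $\mathcal X_i$ is a nonempty, possibly unbounded polyhedron with at most $n$ variables and $n$ inequalities. Agent $i$ knows its *local data* $(c_i,A_i,\mathcal X_i)$. All agents know $N,d,n$ and $b_0$.

The agents *solve* OP if they correctly report infeasibility or unboundedness, or if all learn $\phi^*$ and each obtains its block of one common optimal solution. With a sufficiently large absolute constant $P_0$, we put

$$P=\max\{d,n,\log_2N,P_0\},\qquad D=d+1,\qquad\delta=2^{-P^2}.$$

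### B. Communication Network and Sweeps

Agents compute with arithmetic operations, comparisons and uniform random numbers. Information known to all agents is called *public*. Our algorithm communicates through a single kind of aggregation round.

*Definition 2.1 (Sweep):* Each agent supplies a vector, a nonnegative weight and a record. All agents learn the sum of the vectors and the total weight. If the latter is positive, they also learn the records of a prescribed number of agents, drawn independently with probabilities proportional to the weights. The *size* of the sweep is the number of reals in this result. □

The results for two disjoint groups of agents can be merged. One adds the sums and, for each draw, keeps one of the two records with probability proportional to the total weight of its group. On a static undirected network with a given breadth-first spanning tree, a sweep therefore takes $O(\mathrm{diam})$ steps and one message per tree link in each direction.

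Sweeps can also be run in the asynchronous networks of [1]. There the agents are numbered $1,\dots,N$, and the union of the communication digraphs over any period $T_c$ is strongly connected. Each agent retransmits the message with the largest counter it has seen. The addressed agent updates it, increases the counter and addresses the next agent. One tour collects the result and a second delivers it, in total time $O(N^2T_c)$. In both implementations, the message length is of the order of the size of the sweep.

## III. A Review on Prices and Sampling

### A. Columns and Prices

By a fixed rule, write $\mathcal X_i$ as the convex hull of at most $2^n$ points plus a finitely generated cone. The *column* of a point or ray $x$ is $(c_i^Tx,A_ix)\in\mathbb R^D$. Let $\mathbb H_i$ be the set of columns of the points, and let $C_i$ be the cone generated by the columns of the rays. For a *price* $y\in\mathbb R^D$ and a set $S$ of agents, define

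$$f_i(y)=\max_{h\in\mathbb H_i}y^Th,\qquad f_S=\sum_{i\in S}f_i,\qquad \ell_i(h,y)=f_i(y)-y^Th .$$

Thus $f_S$ is the support function of $Z_S=\sum_{i\in S}\operatorname{conv}\mathbb H_i$. The *loss* $\ell_i(\cdot,y)$ is affine and nonnegative on $\operatorname{conv}\mathbb H_i$.

Our basic task is to minimize $F=g+f_S$. Here $g$ is a public polyhedral convex function with domain in $[-M,M]^D$, and each agent knows whether it belongs to $S$. The *optimum* of $F$ is the lexicographically smallest pair $(F(y),y)$, or $+\infty$ if the domain is empty. Until the proof of Theorem 4.6, $M$ is a fixed real number.

We use the standard fact that $k$ affine functions on $\mathbb R^D$ have at most $(2k+1)^D$ sign patterns.

### B. Minimizing a Maximum

Maxima over the agents can be handled by Clarkson's method. We include the short proof of the form we need.

*Lemma 3.1 (Clarkson [5]):* Let $H$ be polyhedral convex with bounded domain. Let each agent hold a polyhedral convex function $\psi_i:\mathbb R^D\to[0,\infty]$, determined by a record of $P^{O(1)}$ numbers. With probability at least $1-\delta$, the agents find a public sample $R$ for which $H+\max_{i\in R}\psi_i$ has the same optimum as $H+\max_i\psi_i$. They use $P^{O(1)}$ sweeps of size $P^{O(1)}$ and solve $P^{O(1)}$ such sampled problems. □

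*Proof:* Put $\nu=D+2$ and give all agents weight one. Draw $4\nu^2$ agents and solve the sampled problem. Stop if its value is $+\infty$. Otherwise let $y$ be its minimizer, and call $i$ a violator if $\psi_i(y)>\max_{j\in R}\psi_j(y)$. Stop if there is none. Otherwise double the weights of all violators and repeat.

Apply Helly's theorem to the epigraphs of the $\psi_i$ and the convex set of pairs $(y,z)$, $z\ge0$, for which $(H(y)+z,y)$ is smaller than the optimum. It shows that every set of agents has a *basis* of at most $\nu$ members with the same optimum.

Every non-final iteration has a violator in a fixed basis of the full problem. After $k$ such iterations the total weight is thus at least $2^{k/\nu}$.

Among $4\nu^2+1$ independent draws, at most $\nu$ violate the optimum of the others. By symmetry, the expected fraction of violating weight is at most $1/(4\nu)$. By Markov's inequality, $k$ non-final iterations occur with probability at most $Ne^{k/(4\nu)}2^{-k/\nu}$. This is below $\delta$ for some $k=O(P^3)$. ■

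## IV. Recursive Two-Stage Algorithm

Fix an integer $1\le r\le\log_2N$ and put $K=\lceil N^{1/r}\rceil$. We reduce the minimization of $F=g+f_S$ to $P^{O(1)}$ problems of the same kind with at most $|S|/K$ agents. Assume that $S$ and $\operatorname{dom}g$ are nonempty, and let $(F^*,y^*)$ be the optimum.

Lemma 4.4 will supply a number $\gamma\in(0,1)$ that depends only on $N,d,n$, with $1/\gamma=O(P^3)$. We put

$$\eta=\frac{\gamma}{8(D+3)},\qquad q=\left\lceil\frac{D(D+1)}{\eta}\right\rceil .$$

### A. Candidate Solutions

A *$q$-average* of a finite set is the mean of $q$ of its points, with repetitions allowed.

*Lemma 4.1 (Rounding):* For finite $\mathbb H\subset\mathbb R^D$ and $z\in\operatorname{conv}\mathbb H$, there is a $q$-average $z'$ of $\mathbb H$ such that $\ell(z')\le(1+\eta)\ell(z)$ for every affine $\ell$ that is nonnegative on $\mathbb H$. □

*Proof:* Write $z$ as a convex combination of $D+1$ points. Round all coefficients except the largest down to multiples of $1/q$, and add the remainder to the largest. That coefficient is at least $1/(D+1)$ and grows by at most $D/q$. So no coefficient grows by a factor above $1+\eta$. ■

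The next lemma gives a public list of guesses for the decisions of almost all agents.

*Lemma 4.2 (Candidates):* One sweep of size $KP^{O(1)}$ yields a public set $\Sigma_0$ of at most $2^{P^{O(1)}}$ *candidates*. Each candidate $\sigma$ *decides* some agents of $S$ and predicts a point $h_i(\sigma)\in\operatorname{conv}\mathbb H_i$ for each of them. Whether $i$ is decided, and the point $h_i(\sigma)$, depend only on $\sigma$ and $\mathbb H_i$. Moreover:

(i) with probability at least $1-\delta$, every candidate leaves at most $\eta|S|/K$ agents of $S$ undecided;

(ii) some candidate $\sigma^*$ satisfies, for all $y$,

$$\sum_{i\text{ decided by }\sigma^*}\ell_i(h_i(\sigma^*),y)\le(1+\eta)\,(F(y)-F^*).\tag{1}$$

□

*Proof:* Put $\varepsilon=\eta/(qK)$. Publish the local data of $s=O(P^3/\varepsilon)$ agents drawn uniformly from $S$. Consider the coordinate hyperplanes of $\mathbb R^D$ and all hyperplanes $y^T(h-h')=0$, where $h\ne h'$ belong to the set $\mathbb H_i$ of one sampled agent. The chambers of this arrangement are pointed cones.

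A *sector* is a cone spanned by $D$ linearly independent extreme rays of one chamber. By Carathéodory's theorem, the sectors cover $\mathbb R^D$. There are at most $(2(s4^n+D))^{D^2}$ of them.

A sector decides agent $i$ if one column in $\mathbb H_i$ maximizes $y^Th$ for all $y$ in the sector. This column is unique because sectors have interior points. A candidate is a $q$-tuple of sectors. It decides $i$ if all its sectors do, and it then predicts the mean of the $q$ columns.

(i) The set of agents left undecided by a sector is determined by the sign patterns of its $D$ generators with respect to the hyperplanes of all agents in $S$. It therefore belongs to a family of at most $(2N4^n+1)^{D^2}=2^{O(P^3)}$ sets, which is fixed before the sampling. It also contains no sampled agent.

A given set with more than $\varepsilon|S|$ members is missed by the sample with probability at most $e^{-\varepsilon s}$. Hence, with probability at least $1-\delta$, every sector leaves at most $\varepsilon|S|$ agents undecided. Multiplying by $q$ gives (i).

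(ii) By the minimax theorem, some $z^*\in Z_S$ satisfies $g(y)+y^Tz^*\ge F^*$ for all $y$. Apply Lemma 4.1 to $z^*$ and the vertex set of $Z_S$. We obtain vertices $v^1,\dots,v^q$ whose mean $\bar v$ satisfies

$$f_S(y)-y^T\bar v\le(1+\eta)(f_S(y)-y^Tz^*)\le(1+\eta)(F(y)-F^*).$$

Each $v^k$ is the unique maximizer of some price $y^k$ over $Z_S$. Hence $v^k=\sum_iv_i^k$, where $v_i^k$ is the unique maximizer of $y^k$ over $\mathbb H_i$. Let $\sigma^*$ consist of sectors containing $y^1,\dots,y^q$. For a decided agent it predicts $\bar v_i=\frac1q\sum_kv_i^k$. The left side above equals $\sum_{i\in S}\ell_i(\bar v_i,y)$, and all terms of this sum are nonnegative. ■

### B. Local Commitments

An agent that is decided by most candidates will replace its polyhedron by one point. The mean of the predictions is not suitable, since its loss may be caused by a very small fraction of them. We use a variant of the centerpoint argument instead.

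*Lemma 4.3 (Robust mean):* For $z_1,\dots,z_m\in\operatorname{conv}\mathbb H$ there is a $q$-average $\mu$ of $\mathbb H$ such that every affine $\ell$ that is nonnegative on $\mathbb H$ satisfies

$$\frac1m\sum_{k=1}^m\min\{\ell(z_k),\,\ell(\mu)/\eta\}\ge(1-(D+2)\eta)\,\ell(\mu).$$

□

*Proof:* For each index set $I$ with $|I|\ge(1-\eta)m$, let $Q_I$ be the set of convex combinations of $(z_k)_{k\in I}$ whose coefficients are at most $1/((1-(D+1)\eta)m)$. Any $D+1$ of these polytopes contain the mean over the intersection of their index sets. By Helly's theorem, some $\mu'$ lies in all of them. Round $\mu'$ to $\mu$ by Lemma 4.1.

Given $\ell$, let $I=\{k:\ell(z_k)\le\ell(\mu)/\eta\}$. If $|I|<(1-\eta)m$, the indices outside $I$ contribute at least $\ell(\mu)$ to the left side. Otherwise $\mu'\in Q_I$, and the indices in $I$ contribute at least

$$(1-(D+1)\eta)\,\ell(\mu')\ge(1-(D+2)\eta)\,\ell(\mu).\qquad ■$$

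### C. A Randomly Scaled Master Program

Suppose that the agents in $U\subseteq S$ have committed to points $\mu_i\in\operatorname{conv}\mathbb H_i$. Put $S'=S\setminus U$ and $L_i(y)=\ell_i(\mu_i,y)$. Then $F=H+L$, where

$$H(y)=g(y)+y^T\sum_{i\in U}\mu_i+f_{S'}(y),\qquad L=\sum_{i\in U}L_i .$$

We replace the sum $L$ by a maximum, to which Lemma 3.1 applies. Each $i\in U$ tosses a fair coin and lets $k_i$ be the number of heads before the first tail, capped at $\lceil\log_2N\rceil$. With $w_i=2^{k_i}/4$, the master program is

$$MP:\qquad\min_y\ H(y)+\max_{i\in U}w_iL_i(y).$$

*Lemma 4.4 (Informative prices):* Solve MP for $\lceil P^2\rceil$ independent choices of the weights, and let $(\theta,y)$ be the lexicographically smallest optimum found. There is a $\gamma$, depending only on $N,d,n$ and with $1/\gamma=O(P^3)$, such that the following holds with probability at least $1-2\delta$. We have

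$$F(y)-F^*\le(1-\gamma)L(y),\tag{2}$$

and if $L(y)=0$, then $(\theta,y)=(F^*,y^*)$. □

*Proof:* We have $\Pr(4w_i\ge\tau)\le1/\tau$ for all $\tau>0$. By a union bound, $\max_iw_iL_i(y^*)>L(y^*)$ holds with probability at most $1/4$. Thus, except with probability $\delta$, some choice of weights does not overestimate $F$ at $y^*$. Then

$$(\theta,y)\le_{\rm lex}(F^*,y^*).\tag{3}$$

Next we bound the maximum from below at all prices at once. Order the agents by decreasing $L_i$, breaking ties by index. This order is determined by the signs of at most $N^24^n$ affine functions of the price. Over all prices and all $k$, there are therefore only $2^{O(P^2)}$ sets consisting of the first $k$ agents.

For $1\le\tau\le N$ we have $\Pr(4w_i\ge\tau)\ge1/(2\tau)$. So, for $V\ge1$, a fixed set of $k$ agents contains one with $4w_i\ge k/V$, except with probability $e^{-V/2}$. For $k\le V$ this is certain. With a suitable $V=O(P^2)$, the statement holds for all these sets and all choices of weights, except with probability $\delta$.

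In that event, at every price the $k$th largest loss is at most $(4V/k)\max_iw_iL_i$. Summing over $k$ gives

$$\max_iw_iL_i\ge\gamma L,\qquad \gamma=\frac1{4V(1+\lceil\log_2N\rceil)} .$$

With (3) we obtain $H(y)+\gamma L(y)\le\theta\le F^*$, which is (2). If $L(y)=0$, then $\theta=F(y)$, and (3) must be an equality. ■

### D. The Algorithm

The agents keep a public set $\Sigma$ of surviving candidates. For a price $y$ with $L(y)>0$, the *score* of a candidate is

$$\Lambda(\sigma)=\frac1{L(y)}\sum_{i\in U\text{ decided by }\sigma}\min\{\ell_i(h_i(\sigma),y),\,L_i(y)/\eta\}.$$

This is the expectation of a quantity in $[0,1/\eta]$ when agent $i$ is drawn with probability $L_i(y)/L(y)$. By Hoeffding's inequality, one sweep with $O((\eta\gamma)^{-2}\log(|\Sigma_0|/\delta))=P^{O(1)}$ draws estimates all scores within $\gamma/8$, except with probability $\delta$. The record of an agent consists of its local data, $\mu_i$ and $w_i$.

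> *Recursive Two-Stage Algorithm* $\mathtt{SOLVE}(S,g)$: If $S$ or $\operatorname{dom}g$ is empty, every agent computes the optimum of $g$ by itself. Otherwise the agents set $\Sigma=\Sigma_0$ and repeat the following steps.
>
> (S-I) An agent of $S$ joins $S'$ if more than $\eta|\Sigma|$ surviving candidates leave it undecided. Every other agent of $S$ joins $U$. It commits to the robust mean $\mu_i$ of the predictions of the surviving candidates that decide it.
>
> (S-II) The agents publish $\sum_{i\in U}\mu_i$ and compute $(\theta,y)$ as in Lemma 4.4. They solve each MP by Lemma 3.1 with $\psi_i=w_iL_i$. Each sampled problem is a call $\mathtt{SOLVE}(S',g')$ with a public function $g'$.
>
> (E) If $L(y)=0$, they return $(\theta,y)$. Otherwise they delete from $\Sigma$ every candidate whose estimated score exceeds $1-\gamma/2$.

A run is aborted if a loop exceeds its stated bound or if $|S'|>|S|/K$. The communication bounds therefore hold in every run.

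*Proposition 4.5:* $\mathtt{SOLVE}(S,g)$ uses $P^{O(r)}$ sweeps of size $KP^{O(1)}$. It returns the optimum of $g+f_S$, except with probability $P^{O(r)}\delta$. □

*Proof:* Consider one call. Assume that its recursive calls are correct and that none of the exceptional events above occurs. Counting undecided pairs of an agent and a surviving candidate, Lemma 4.2(i) gives $|S'|\le|S|/K$. By Lemma 4.4, a returned pair is the optimum.

Consider an iteration with $L(y)>0$. By (1) and (2),

$$\Lambda(\sigma^*)\le(1+\eta)(1-\gamma)\le1-7\gamma/8 .$$

Hence $\sigma^*$ is never deleted.

On the other hand, each agent in $U$ is decided by at least a fraction $1-\eta$ of $\Sigma$. Applying Lemma 4.3 to $\ell_i(\cdot,y)$ and summing over $U$ gives

$$\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\Lambda(\sigma)\ge(1-\eta)(1-(D+2)\eta)\ge1-\gamma/8 .$$

Scores are at most $1/\eta$. So at least a fraction $\eta\gamma/8$ of the candidates have a score above $1-\gamma/4$, and all of these are deleted. Since $\Sigma$ never becomes empty, the call returns within $1+8\ln|\Sigma_0|/(\eta\gamma)=P^{O(1)}$ iterations.

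Each call thus makes $P^{O(1)}$ sweeps and $P^{O(1)}$ recursive calls. After $r+1$ levels the set of agents is empty. The bound on sweeps follows, and a union bound over the $P^{O(r)}$ random steps gives the error bound. ■

We can now state the main result.

*Theorem 4.6 (Recursive two-stage analysis):* Let $1\le r\le\log_2N$ be an integer. For every program OP with real data, the agents can solve OP with probability at least $1-1/N$, using $P^{O(r)}$ sweeps of size $N^{1/r}P^{O(1)}$ and finite local computation. □

*Proof:* *Removing the box.* As in the big-M method, we treat $M$ as a symbol and decide comparisons by their outcome for $M\to\infty$. Prices then have the form $y'+My''$, and every transmitted number is affine in $M$.

For fixed random numbers, a minimization makes finitely many comparisons of rational functions of $M$. It therefore coincides with the run for every sufficiently large real $M$. A finite optimum is also affine in $M$ for large $M$, so a wrong symbolic answer is wrong for all large $M$. By Fatou's lemma, our error bounds carry over to symbolic runs.

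*Status and value.* Let $S$ be the set of all agents and write $y=(y_0,\bar y)$. Let $g(y)=-b_0^T\bar y$ on the part of the box where $y_0=-1$. Let $\psi_i(y)=0$ if $y^Th\le0$ for all $h\in C_i$, and $\psi_i(y)=\infty$ otherwise. By duality,

$$\min_y\Big(g+f_S+\max_i\psi_i\Big)=-\min_{x_i\in\mathcal X_i}\Big(\sum_ic_i^Tx_i+M\Big\|\sum_iA_ix_i-b_0\Big\|_1\Big).$$

The agents compute the left side by Lemma 3.1 and Proposition 4.5. They first do so with all costs set to zero. The value is then zero exactly if OP is feasible. If OP is feasible, they repeat the computation with the true costs. The value is $+\infty$ if OP is unbounded and $-\phi^*$ otherwise.

*Primal solution.* In the last case, the final sample $R$ of Lemma 3.1 also has value $-\phi^*$ for all large $M$. Hence the rays of the agents in $R$ suffice for an optimal solution. This means that the public polyhedron $Q=(\phi^*,b_0)-\sum_{i\in R}C_i$ meets $Z_S$.

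For every public polyhedron $Q$ that meets $Z_S$ and every vector $a$, duality gives

$$\max_{z\in Z_S\cap Q}a^Tz=\min_y\Big(f_S(y)+\sup_{z\in Q}(a-y)^Tz\Big).\tag{4}$$

The right side is one call of $\mathtt{SOLVE}$. Maximizing and fixing the coordinates one after another, $D$ calls give a public point $z\in Z_S\cap Q$.

We decompose $z$ by the constructive proof of Carathéodory's theorem [18]. One sweep gives the vertex $v$ of $Z_S$ that is the sum of the agents' lexicographically largest columns. If $z=v$, we stop. Otherwise we apply (4) with $a=z-v$ and with the line through $v$ and $z$ in place of $Q$.

Let $z'$ and $y$ be the optimizers. Then $z\in[v,z']$, the point $z'$ maximizes $y$ over $Z_S$, and $y^Ta=a^Ta>0$. So the face exposed by $y$ contains $z'$ but not $v$. Every agent keeps only its columns that maximize $y$, and we continue with $z'$ on this face.

After at most $D$ such reductions, $z$ is a public convex combination of vertices, and each agent knows its summand of each vertex. It forms the same combination of its points. The agents in $R$ add rays according to a public representation of $(\phi^*,b_0)-z$. The result is feasible and has cost $\phi^*$.

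The total error probability is $P^{O(r)}2^{-P^2}\le1/N$, since $r\le P$ and $P\ge P_0$. ■

*Remark 4.7 (Communication per link):* Take $r=\lceil\sqrt{\log N/\log P}\,\rceil$. On a spanning tree, each link then carries

$$P^{O(1)}\exp\big(O(\sqrt{\log N\log P})\big)$$

numbers during the entire run. If $d,n=N^{o(1)}$, the completion time on a static undirected network is $\mathrm{diam}\cdot N^{o(1)}$, even when links carry one number per step. □

*Remark 4.8 (Length of the numbers):* Let $\mathcal X_i=[0,1]$ with $b$-bit integer data, and consider the computation of $\phi^*$. The pieces of all public functions have coefficients in $\frac1{4q}\mathbb Z$ of magnitude $N^{O(1)}2^b$. By Cramer's rule, the coefficients of each price have numerators and a common denominator of $P^{O(1)}b$ bits. The weights in Lemma 3.1 have $P^{O(1)}$ bits. Hence every transmitted number has $P^{O(1)}b$ bits. □

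## V. A Matching Lower Bound

In this section the network is the synchronous binary tree on $N$ nodes whose levels are filled in order. Algorithms may be randomized and may compute arbitrary functions locally.

*Theorem 5.1 (Lower bound):* Let $d\ge2$, $1\le r\le d$ and $T=\sum_{k=1}^r\binom dk$. Let each link carry at most $B$ bits per step, where $N\ge(6400\,T^6B)^r$. Suppose an algorithm lets every agent output $\phi^*$ with probability at least $2/3$, on all feasible programs with $\mathcal X_i=[0,1]$ and integer data of $O(T^2\log N)$ bits. Then it needs at least $T$ steps in the worst case. □

### A. The Hard Programs

The programs contain $T$ groups of agents that must be consulted one after another, although they share only $d$ resources. Put $s=800T^5B$ and $\Gamma=800sT$.

*Order and scales.* List the nonempty subsets of $\{1,\dots,d\}$ with at most $r$ elements as $J_1,\dots,J_T$, by increasing $\sum_{j\in J}2^j$. Put $J_0=\emptyset$. Let $a_t$ be the indicator vector of $J_t$ and let $j(t)=\min J_t$. The *parent* $p(t)$ is the index of $J_t\setminus\{j(t)\}$. Let $\mathcal A(t)=\{t,p(t),p(p(t)),\dots\}\setminus\{0\}$.

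Write $\tau'\prec\tau$ if $p(\tau')>p(\tau)$, or if the parents agree and $\tau'<\tau$. Assign the scales $R_\tau\in\{\Gamma,\Gamma^2,\dots,\Gamma^T\}$ increasingly along this total order. A child has a smaller scale than its parent.

If $p(\tau)<t<\tau$, then $J_t$ is $J_{p(\tau)}$ together with some elements below $j(\tau)$. This gives three facts:

- (a) if $p(\tau)<\tau'<\tau$, then $\tau'\prec\tau$;
- (b) if $\tau>t$ and $j(\tau)\in J_t$, then $\tau\prec t$;
- (c) $\mathcal A(t+1)\setminus\{t+1\}\subseteq\mathcal A(t)$.

*The hidden price.* Draw digits $k_1,\dots,k_{T+1}\in\{0,\dots,s-1\}$ and masks $\xi_\tau\in\{0,\dots,R_\tau-1\}$ uniformly and independently. Put

$$\Delta_\tau=4R_\tau k_\tau+\xi_\tau,\qquad y^*=\sum_{\tau=1}^T\Delta_\tau e_{j(\tau)}\in\mathbb Z^d .$$

Since $\Delta_\tau<4sR_\tau$, we have

$$\sum_{\tau'\prec\tau}\Delta_{\tau'}\le\sum_{\tau'\prec\tau}4sR_{\tau'}<\frac{R_\tau}{100T}.\tag{5}$$

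*Tables.* An *address* of group $t$ is a string of digits $\alpha=(\alpha_\tau)_{\tau\in\mathcal A(t)}$. Addresses are ordered lexicographically, ancestors first, and $\nu(\alpha)\ge1$ denotes the rank. The *true address* is $\alpha^t=(k_\tau)_{\tau\in\mathcal A(t)}$.

The group holds a table with one *cell* for every nonempty prefix of an address. The cell of a prefix ending at $\tau$ contains an *offset* in $\{0,\dots,R_\tau-1\}$. The cell of a full address also contains a *pointer* in $\{0,\dots,s-1\}$.

All cells are independent and uniform, except those along the true address. There the pointer is $k_{t+1}$, and the offset at $\tau$ is

$$(\xi_\tau+\zeta_{t,\tau})\bmod R_\tau,\qquad \zeta_{t,\tau}=\sum_{p(\tau)<\tau'<\tau,\ j(\tau')\in J_t}\Delta_{\tau'} .$$

Define the *position* of an address by

$$\pi_t(\alpha)=\sum_{\tau\in\mathcal A(t)}\big(4R_\tau\alpha_\tau+\text{offset of the prefix of }\alpha\text{ ending at }\tau\big).$$

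For $t<T$, let $\alpha^+$ be the address of group $t+1$ that agrees with $\alpha$ on $\mathcal A(t+1)\setminus\{t+1\}$ and ends with the pointer of $\alpha$. It is well defined by (c), and $(\alpha^t)^+=\alpha^{t+1}$.

*Agents.* Put $W=2N\Gamma^{T+1}$. Group $t$ has one agent for each address, with cost

$$c_{t,\alpha}=W^{T+1-t}(\pi_t(\alpha)-R_t).$$

Its coupling vectors are defined through their prefix sums:

$$\sum_{\alpha'\le\alpha}A_{t,\alpha'}=W^{T+1-t}\nu(\alpha)\,a_t-W^{T-t}\nu(\alpha^+)\,a_{t+1}.\tag{6}$$

For $t=T$ we omit the last term. Instead, we add to $c_{T,\alpha}$ the pointer of $\alpha$ minus that of the preceding address, if there is one. Finally, $b_0=W^T(k_1+1)a_1$. All data are integers of $O(T^2\log N)$ bits.

*Lemma 5.2:* The program is feasible. With probability at least $0.99$, $\phi^*$ is an integer with the parity of $k_{T+1}$. □

*Proof:* Set $x_{t,\alpha}=1$ for $\alpha\le\alpha^t$, and $x_{t,\alpha}=0$ otherwise. The sums (6) telescope to $b_0$, so $x$ is feasible. Since $W$ is even, the cost of $x$ has the parity of $k_{T+1}$.

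By (a) and (5), with probability at least $0.99$ no reduction modulo $R_\tau$ takes effect. Assume this. The intervals $(p(\tau),\tau]$ for $\tau\in\mathcal A(t)$ partition $\{1,\dots,t\}$. Hence $\pi_t(\alpha^t)$ is the contribution of the indices $\tau\le t$ to $a_t^Ty^*$. By (b) and (5),

$$0\le a_t^Ty^*-\pi_t(\alpha^t)<R_t/100 .$$

By (5), the positions increase along the address order in steps of at least $2R_t$. Therefore $a_t^Ty^*-\pi_t(\alpha)+R_t$ is at least $1$ for $\alpha\le\alpha^t$ and at most $-1$ otherwise.

The profit $A_{t,\alpha}^Ty^*-c_{t,\alpha}$ is $W^{T+1-t}$ times this number, plus a term that comes from the pointers. That term has absolute value at most $W^{T-t}N\Gamma^{T+1}<W^{T+1-t}$. So at the price $y^*$, the vector $x$ maximizes the profit of every agent. It is therefore optimal. ■

### B. Proof of Theorem 5.1

Since $N\ge8Ts^r$, the tree contains $T$ disjoint subtrees with at least $s^r$ nodes each, every one attached to the rest by a single link. Place one group in each subtree, and give zero data to all other agents.

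Suppose the algorithm uses $T-1$ steps. By averaging, we may fix its random choices. Regard each group as a player that knows its table and $k_1$ and broadcasts what it sends over its link. The output of the root is a function of $k_1$ and this transcript. Let $\mathbf P$ be the joint law of the digits, the masks and the transcript.

*An ideal process.* We define a second law $\mathbf Q$. Digits and masks are drawn as before, but the true cells are exposed gradually. Just before step $t$, for $t=1,\dots,T$, each player $i$ with $t\in\mathcal A(i)$ exposes its true cell at level $t$. Step $T$ itself is not executed.

To send a message, a player draws a uniform table, conditioned on its exposed cells and on consistency with its earlier messages. It then follows the algorithm.

Let $\beta_i$ be the probability of this consistency for a uniform table conditioned on the exposed cells. A message multiplies $\beta_i$ by the probability with which it was drawn. An exposure multiplies $\beta_i$ by some factor $\varphi$. If $\varphi<1/2$, the player *fails*. It then sends a fixed message and exposes nothing further.

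Under $\mathbf Q$, the messages up to step $t$ depend on the hidden variables only through $k_1,\dots,k_{t+1}$ and $\xi_1,\dots,\xi_t$. Among them, only the message of player $t$ in step $t$ can depend on $k_{t+1}$. In particular, the root outputs the parity of $k_{T+1}$ with probability at most $1/2$.

*Comparison of the laws.* Under $\mathbf P$, the tables are independent given the hidden variables. So the conditional probability of a transcript is the product of the final values $\beta_i$. If no player fails, $\mathbf P/\mathbf Q$ is therefore the product of all exposure factors. We have $1-\prod\varphi\le\sum(1-\varphi)_+$, and a failure has $1-\varphi>1/2$. Hence

$$\|\mathbf P-\mathbf Q\|_{TV}\le2\,\mathbb E_{\mathbf Q}\sum(1-\varphi)_+ .\tag{7}$$

*One exposure.* Consider the exposure of player $i\ge t$ before step $t$. Condition on the hidden variables with index below $t$, on the transcript up to step $t-2$, and on the message of player $i$ in step $t-1$. These determine its consistent tables and its exposed cells. They are independent of $(k_t,\xi_t,k_{t+1})$. Thus the new cell is uniform among $s$ sibling cells, and its prescribed content is independently uniform.

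The factor $\varphi$ is the density, relative to the uniform law, of the law of this cell conditioned on consistency. That conditioning creates relative entropy $\ln(1/\beta_i)$ with respect to a product measure. So the relative entropies of the $s$ siblings sum to at most $\ln(1/\beta_i)$. By Pinsker's and Jensen's inequalities, the conditional mean of $(1-\varphi)_+$ is at most

$$\sqrt{\ln(1/\beta_i)/(2s)} .$$

Before a failure, each exposure adds at most $\ln2$ to $\ln(1/\beta_i)$. Each message adds a nonnegative amount with mean at most $(B+1)\ln2$. By Jensen's inequality, each term of the sum in (7) has mean at most $\sqrt{2TB/s}$.

There are at most $T^2$ exposures, so (7) is at most $0.1$. By Lemma 5.2, the root outputs $\phi^*$ with probability at most $0.5+0.1+0.01<2/3$, a contradiction. ■

*Corollary 5.3 (Optimal completion time):* There is a constant $c>0$ such that the following holds for large $N$ and $\log_2N\le d\le N^c$. Consider computing $\phi^*$ with error probability at most $1/3$ on the binary tree, for $\mathcal X_i=[0,1]$ and $b$-bit integer data. The best achievable time, in the worst case over all $b$ and all data, is

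(i) $\exp(\Theta(\sqrt{\log N\log d}))$ if links carry $b$ bits per step;

(ii) $d^{\Theta(r)}$ if links carry $N^{1/r}b$ bits per step, for integers $2\le r\le c\sqrt{\log N/\log d}$. □

*Proof:* Here $P=O(d)$, so the upper bounds follow from Theorem 4.6 and Remarks 4.7 and 4.8.

For the lower bounds, apply Theorem 5.1 with a parameter $r'\le\sqrt d$ and with $b=\Theta(T^2\log N)$. Then $d^{r'/2}\le T\le(d+1)^{r'}$. In (i), the condition on $N$ reads $d^{O(r'^2)}\le N$, which allows $r'=\Theta(\sqrt{\log N/\log d})$. In (ii), take $r'=\lfloor r/2\rfloor$. The condition then follows from $N^{1/2}d^{O(r^2)}\le N$. ■

### C. Discussion

If $\mathcal X_i=[0,\infty)$, then OP is the dual of a linear program in $d$ variables, and $O(dr)$ rounds with samples of about $N^{1/r}$ columns suffice [6]. Corollary 5.3 shows that one upper bound per agent changes the dependence on $r$ from linear to exponential. The hard programs use long integers. For short data, methods whose cost grows with the bit length may be preferable.

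Compared with [1], our algorithm has two drawbacks. Sampled agents reveal their local data, although for $d,n=N^{o(1)}$ and the choice of $r$ in Remark 4.7 only $N^{o(1)}$ agents do so. Also, the agents enumerate $2^{P^{O(1)}}$ candidates, so we do not claim that the method is computationally efficient.

## VI. Conclusions

An optimal basis of the master program has $d+N$ columns, but the agents never need to exchange one. When $d,n=N^{o(1)}$ and local computation is free, they can reach an exact optimum with high probability by sending $N^{o(1)}$ numbers over each link of a spanning tree. For interval constraints on a binary tree, in the range of Corollary 5.3, the trade-off between time and bandwidth is optimal up to constants in the exponent. It remains open whether comparable communication is possible with polynomial local computation.

## References

[1] M. Bürger, G. Notarstefano, and F. Allgöwer, "Locally constrained decision making via two-stage distributed simplex," in *Proc. IEEE CDC-ECC*, 2011.

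[2] G. Notarstefano and F. Bullo, "Distributed abstract optimization via constraints consensus: Theory and applications," *IEEE Transactions on Automatic Control*, vol. 56, 2011.

[3] M. Bürger, G. Notarstefano, F. Bullo, and F. Allgöwer, "A distributed simplex algorithm for degenerate linear programs and multi-agent assignments," *Automatica*, vol. 48, pp. 2298–2304, 2012.

[4] G. B. Dantzig and P. Wolfe, "The decomposition algorithm for linear programs," *Econometrica*, vol. 29, pp. 767–778, 1961.

[5] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

[6] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions," in *Proc. PODS*, 2019, arXiv:1903.05617.

[7] S. S. Vempala, R. Wang, and D. P. Woodruff, "The communication complexity of optimization," in *Proc. SODA*, 2020, arXiv:1906.05832.

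[8] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff, and G. Ye, "Improving the bit complexity of communication for distributed convex optimization," in *Proc. STOC*, 2024, arXiv:2403.19146.

[9] J. Cslovjecsek, F. Eisenbrand, C. Hunkenschröder, L. Rohwedder, and R. Weismantel, "Block-structured integer and linear programming in strongly polynomial and near linear time," in *Proc. SODA*, 2021, arXiv:2002.07745.

[10] N. Megiddo, "Linear programming in linear time when the dimension is fixed," *Journal of the ACM*, vol. 31, 1984.

[11] "Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations," arXiv:2612.15390, 2026.

[12] D. Haussler and E. Welzl, "ε-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, 1987.

[13] M. Braverman, G. Kol, S. Moran, and R. R. Saxena, "Convex set disjointness, distributed learning of halfspaces, and LP feasibility," arXiv:1909.03547, 2019.

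[14] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[15] A. Andoni, R. Krauthgamer, and K. Onak, "Streaming algorithms via precision sampling," in *Proc. FOCS*, 2011.

[16] K. L. Clarkson and D. P. Woodruff, "Sketching for M-estimators: A unified approach to robust regression," in *Proc. SODA*, 2015.

[17] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited," *SIAM Journal on Computing*, vol. 22, 1993.

[18] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
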